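# Ground energies and dynamics of Clifford-sparse Hamiltonians: three terms are universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Hamiltonians that are short linear combinations of Clifford unitaries can be learned efficiently. We ask what can be computed from such a description, and find a threshold between two and three terms. With two terms, ground energies and dynamics are classically tractable. With three, the ground energy problem is QMA-complete, it is NP-hard even at constant precision, and the dynamics are universal for quantum computation. Hardness already holds for $E_1+E_2+E_3$, where each $E_i$ is one layer of disjoint SWAP gates. It follows from a compression theorem: every Hamiltonian whose Pauli coefficients have $\ell_1$-norm at most one is simulated to error $\varepsilon$ by such a sum, rescaled by a factor depending only on $\varepsilon$. The proof also shows that estimating the least eigenvalue of a cubic Cayley graph of a permutation group is QMA-complete.

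## 1 Introduction

A Hamiltonian with $k$ Pauli terms can be moved onto $k$ qubits by a Clifford unitary and then diagonalized in time $2^{O(k)}$. Hard instances therefore need a growing number of Pauli terms.

Dutt, Jacobs, Jeang, Mehraban and Podolskii [DJJ+26] recently studied Hamiltonians $H=\sum_{i=1}^k\alpha_iC_i$ whose terms are arbitrary Cliffords. The least possible $k$ is the *Clifford rank*, and the least possible $\sum_i|\alpha_i|$ is the *Clifford extent*. They showed that Hamiltonians of bounded rank or extent can be learned from their time evolution. The running time is now polynomial in the extent [ADGG26] and subexponential in the rank [SL26]. One usually learns a Hamiltonian in order to predict its behavior, so we ask:

> *How many Clifford terms does a Hamiltonian need before its ground energy and dynamics become hard to compute?*

With a constant number of bounded terms, the natural precision is also a constant. Reductions through the circuit-to-Hamiltonian construction lose a polynomial factor in precision and say nothing about this regime. Hence a second question:

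> *Can a Hamiltonian be compressed to a constant number of Clifford terms, with a loss in precision that is independent of the system size?*

### 1.1 Main results

An *exchange interaction* is a product of SWAP gates on disjoint pairs of qubits, that is, a qubit permutation of order two. Sums of these are the first example of Clifford-sparse Hamiltonians in [DJJ+26].

Write $\lambda(H)$ for the least eigenvalue of $H$. A Hermitian combination $h$ of permutations of $N$ qubits also acts in every other representation of $S_N$. Let $\lambda_*(h)\le\lambda(h)$ be its least eigenvalue over all representations.

**Compression to three terms.** Our main theorem answers the second question for Hamiltonians given in the Pauli basis. No locality is assumed.

**Theorem 1.1.** *For every $\varepsilon\in(0,1)$ there are numbers $J>0$ and $J_0$ of magnitude $\mathsf{poly}(1/\varepsilon)$, depending only on $\varepsilon$, with the following property. Let $H=\sum_{i=1}^M\alpha_iP_i$ be a real combination of $n$-qubit Pauli strings with $\sum_i|\alpha_i|\le1$. In deterministic time $\mathsf{poly}(n,M,1/\varepsilon)$ one can compute $J,J_0$ and three distinct exchange interactions such that $H'=J(E_1+E_2+E_3)+J_0$ satisfies:*

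1. *$\lambda(H)-\varepsilon\le\lambda_*(H')\le\lambda(H')\le\lambda(H)+\varepsilon$.*
2. *There is an isometry $\mathcal E$ with $\|e^{-iH't}\mathcal E-\mathcal Ee^{-iHt}\|\le\varepsilon(1+|t|)$ for all $t$. It maps each basis state to a uniform superposition of polynomially many orthogonal, efficiently computable stabilizer states.*

**A threshold in the Clifford rank.** Suppose $H$ is given by a Clifford decomposition. The *ground energy problem* is to distinguish $\lambda(H)\le\lambda_1$ from $\lambda(H)\ge\lambda_2$. The *amplitude problem* is to estimate $\langle s|e^{-iHt}|s'\rangle$ for given stabilizer states $s,s'$. Unless stated otherwise, the coefficients, the time $t$ and the inverse precision are polynomially bounded.

**Theorem 1.2.**

1. *For two Clifford terms, both problems can be solved in deterministic classical polynomial time.*
2. *For $H=E_1+E_2+E_3$, the ground energy problem is QMA-complete. It is NP-hard for some pair of absolute constants $\lambda_1<\lambda_2$.*
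3. *For $H=E_1+E_2+E_3$, the amplitude problem is solvable in quantum polynomial time and is BQP-hard under Turing reductions.*

The hard instances have Clifford rank and extent at most three, so the algorithms cited above learn their traceless parts in polynomial time. If the quantum PCP conjecture holds, Theorem 1.1 upgrades the NP-hardness in part 2 to QMA-hardness.

**Cayley graphs.** Because Theorem 1.1 controls $\lambda_*$, it has a consequence that does not mention qubits.

**Corollary 1.3.** *Given three permutations of order two, estimating the least adjacency eigenvalue of the Cayley graph they generate is QMA-complete at inverse-polynomial precision, and NP-hard at some constant precision.*

**Comparison with earlier work.** We know of no earlier hardness result for any constant number of Clifford terms. Weighted sums of polynomially many single SWAPs are QMA-complete [CM16, PM17]. So are the "Clifford-Hamiltonians" of [BJSW16], which are sums of polynomially many local stabilizer projectors. Least eigenvalues are known to be QMA-complete for succinct Markov matrices [JGL10] and succinct sparse graphs [CGW14]. Corollary 1.3 obtains this for unweighted Cayley graphs of degree three, the smallest degree at which a connected graph need not be a cycle.

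The closest work is by Arunachalam, Bravyi, Nirkhe and O'Gorman [ABNO22], who estimate $\|I-C\|$ for one Clifford $C$ in polynomial time. Part 1 of Theorem 1.2 is a small extension of their argument, included to locate the threshold.

### 1.2 Technical overview

**Why not use an index register?** The usual way to merge terms $g_1,\dots,g_m$ is to form $\sum_j|j\rangle\langle j|\otimes g_j$ and put the index in uniform superposition. With a one-hot index and Pauli terms, this operator is Clifford [ABNO22]. But the Hamiltonian must also enforce the state of the index, which takes more terms. The trick cannot simply be repeated on those, since even a controlled SWAP is not Clifford.

**A moving particle.** We let the system itself be the index. Take many sites, put the system at one of them, and leave the others in $|0\cdots0\rangle$. Qubit permutations fix this vacuum, so the single permutation $g_1\otimes\cdots\otimes g_m$ acts on the particle as $\sum_j|j\rangle\langle j|\otimes g_j$. A bounded number of expanding permutations of the sites spread the particle out. A parity constraint excludes the empty state. It also supplies negative coefficients, much like the sign ancilla of [JGL10].

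**The other sites.** The difficulty is that the other sites need not be empty, and their contents might cancel the particle's energy. We handle this in two stages. In the first, a few extra terms penalize excitations, and a coupling argument shows that cancellation never pays for the penalty. This leaves $\mathsf{poly}(1/\varepsilon)$ terms. It resembles degree reduction by semidirect products [ALW01], but preserves the value of an eigenvalue rather than just the presence of a gap.

In the second stage there is no room for a penalty. The particle walks on a cubic expander in which the terms are planted as isolated defects. We place the defects so that translates of the defect pattern meet in a single site. Commutators then isolate individual sites, a device from the embedding theorems of Neumann and Neumann [NN59]. We make it quantitative: if each defect is repeated $\rho$ times, the disturbance that other sites cause near the particle's defects is at most an $O(1/\rho)$ fraction of the energy.

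All coefficients equal one, so a defect is not a small perturbation. We solve the one-defect problem exactly and show that distant defects contribute additively.

### 1.3 Open questions

1. *Constant precision.* Is the constant-precision problem unconditionally QMA-hard? By Theorem 1.1, it suffices to prove this for Hamiltonians of bounded Pauli $\ell_1$-norm. See [SV26] for the case of $XZ$-Hamiltonians.
2. *General Clifford extent.* Does Theorem 1.1 hold when the $P_i$ are arbitrary Cliffords? Our construction needs a vacuum fixed by all terms.
3. *Spectral gaps.* Is the second-largest eigenvalue of a cubic Cayley graph also QMA-hard to estimate?

**Organization.** Section 2 fixes notation and states the results we use. Section 3 proves Theorem 1.1. Section 4 derives Theorem 1.2 and Corollary 1.3. Appendix A constructs the defect positions.

## 2 Preliminaries

### 2.1 Basic definitions and notation

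Representations are finite-dimensional and unitary. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and operator errors are in operator norm. An *involution* is any $g$ with $g^2=1$, including the identity. We write $\operatorname{Re}g=(g+g^{-1})/2$, and $P_G$ for the projector onto $G$-invariant vectors.

If $h\in\mathbb R[S_N]$ is supported on a subgroup $G$, then $\lambda_*(h)$ is also its least eigenvalue over representations of $G$. It is attained in the regular representation of $G$.

**Displacements.** For a vector $\psi$, let $|g|_\psi=\|g\psi-\psi\|$.

**Fact 2.1.** *(a) $|gh|_\psi\le|g|_\psi+|h|_\psi$ and $|g^{-1}|_\psi^2=|g|_\psi^2=2\langle\psi,(1-\operatorname{Re}g)\psi\rangle$.*

*(b) $|g|_\psi\le2\|\psi-P_G\psi\|$ for $g\in G$.*

*(c) Commuting involutions satisfy $|g_1\cdots g_r|_\psi^2\le\sum_i|g_i|_\psi^2$.*

Part (c) holds because $1-\prod_ig_i\le\sum_i(1-g_i)$ on each joint eigenspace.

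**Sites and particles.** Let $G\le S_N$, and let a group $\Gamma$ permute a set of *sites*, each holding $N$ qubits. Write $g^{(j)}$ for $g\in G$ acting at site $j$, so that $tg^{(j)}t^{-1}=g^{(tj)}$ for $t\in\Gamma$. These permutations generate the wreath product $G\wr\Gamma$. If $z\in G$ is a central involution, then $Q=\prod_jz^{(j)}$ is central in $G\wr\Gamma$.

For a one-site state with $z\psi=-\psi$, let $|j\rangle\otimes\psi$ denote the state with $\psi$ at site $j$ and $|0^N\rangle$ elsewhere. Since $\psi\perp|0^N\rangle$, this notation respects inner products. These states span the *one-particle space*. On it, $Q=-1$, the group $\Gamma$ permutes the labels $|j\rangle$, and $\prod_jg_j^{(j)}$ acts as $\sum_j|j\rangle\langle j|\otimes g_j$.

### 2.2 Simulation

Let $f$ be a Hermitian combination of qubit permutations, or a Hamiltonian given in the Pauli basis. In the latter case put $\lambda_*(f)=\lambda(f)$.

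**Definition 2.2.** A Hermitian $h\in\mathbb R[S_N]$ *$\varepsilon$-simulates* $f$ with encoding isometry $\mathcal E$ if:

- *(soundness)* $\lambda_*(h)\ge\lambda_*(f)-\varepsilon$;
- *(completeness)* on qubits, some linear map $V$ satisfies $\|V-\mathcal E\|\le\varepsilon$ and $\|hV-Vf\|\le\varepsilon$.

Simulations with errors $\varepsilon_1,\varepsilon_2\le1$ compose to one with error $2(\varepsilon_1+\varepsilon_2)$. Applying $x\mapsto\alpha x+\beta$ with $\alpha\ge1$ to both $h$ and $f$ multiplies the error by at most $\alpha$.

**Fact 2.3.** *If $h$ $\varepsilon$-simulates a Pauli Hamiltonian $H$ and $\varepsilon\le1/2$, then $\lambda(h)\le\lambda(H)+2\varepsilon$ and $\|e^{-iht}\mathcal E-\mathcal Ee^{-iHt}\|\le\varepsilon(2+|t|)$.*

*Proof.* A unit ground state $\psi$ of $H$ satisfies $\|(h-\lambda(H))V\psi\|\le\varepsilon\le2\varepsilon\|V\psi\|$, which gives the first bound. Differentiating $e^{-ih(t-s)}Ve^{-iHs}$ in $s$ gives $\|e^{-iht}V-Ve^{-iHt}\|\le\varepsilon|t|$, and hence the second. ∎

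### 2.3 Useful results

**Theorem 2.4** (Kassabov [Kas07, Theorem 3]). *There are constants $k_0$ and $\delta\in(0,1)$ such that for every $N$ one can list, in time $\mathsf{poly}(N)$, involutions $\pi_1,\dots,\pi_{k_0}\in S_N$ satisfying, in every representation,*
$$\Delta_N:=\sum_{i=1}^{k_0}(1-\pi_i)\ \ge\ \delta(1-P_{S_N}).$$

Kassabov gives explicit expanding generating sets of bounded size. The form above follows by writing each generator as a product of two involutions.

**Theorem 2.5** (Selberg; see [Lub94, §4.4]). *Let $p$ be prime, and let $g_1,g_2\in\Gamma=\mathrm{PSL}_2(\mathbb F_p)$ be the maps $x\mapsto x+1$ and $x\mapsto-1/x$. In every representation, $\|\psi-P_\Gamma\psi\|=O(|g_1|_\psi+|g_2|_\psi)$.*

**Lemma 2.6** (Projection lemma [KKR06]). *Let $B$ be Hermitian. Let $A\ge0$ have nonzero kernel and all other eigenvalues at least $\Theta>2\|B\|$. Then*
$$\lambda(A+B)\ge\min_{\psi\in\ker A,\ \|\psi\|=1}\langle\psi,B\psi\rangle-\frac{\|B\|^2}{\Theta-2\|B\|}.$$

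**Lemma 2.7** (Small-bias sets [NN93]). *In time $\mathsf{poly}(n)$ one can construct a list $\mathcal T$ of subsets of $[n]$ such that every nonzero vector in $\mathbb F_2^n$ has odd sum on at least a quarter of them.*

## 3 Compression to three exchange interactions

We prove Theorem 1.1 by composing three simulations.

### 3.1 From Paulis to permutations

A *paired average of length $m$*, for even $m$, is an element $f=\frac1m\sum_{i=1}^m(1-s_ig_i)$ with $g_i\in S_N$ and $s_i=\pm1$, where $g_{2i}=g_{2i-1}^{-1}$ and $s_{2i}=s_{2i-1}$. It satisfies $0\le f\le2$.

**Lemma 3.1.** *Let $H$ be as in Theorem 1.1. For every even $m\ge\mathsf{poly}(n,M)/\varepsilon$, one can efficiently compute a paired average $f$ of length $m$ on $8n$ qubits such that $17f-17$ $\varepsilon$-simulates $H$. The encoding maps basis states to stabilizer states.*

*Proof.* The one-qubit Pauli group $\mathcal P$, of order 16, faithfully permutes the eight vectors $i^k|x\rangle$ with $k\in\mathbb Z_4$ and $x\in\{0,1\}$. Concretely, take two blocks of four points with cyclic shifts $\tau_0,\tau_1$. Then $iI$ acts as $\iota=\tau_0\tau_1$, the operator $Z$ acts as $\tau_1^2$, and $X$ exchanges the blocks. This embeds $\mathcal P^n$ in $S_{8n}$. Write $\widetilde P$ for the image of a Pauli string.

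Put $y_1=-\iota_1^2$ and $y_j=\iota_j\iota_1^{-1}$ for $2\le j\le n$. With $\mathcal T$ from Lemma 2.7, define
$$h=\sum_i\alpha_i\widetilde P_i+8\,\mathbb E_{T\in\mathcal T}\Big(1-\operatorname{Re}\prod_{j\in T}y_j\Big).$$

In an irreducible representation of $\mathcal P^n$, each $y_j$ is a scalar $i^{d_j}$. If $d=0$, the $\iota_j$ are all $i$ or all $-i$. Then $h$ acts as $H$ or as its complex conjugate. If $d\ne0$, apply Lemma 2.7 to $d\bmod2$, or to $d/2$ when all $d_j$ are even. The second term of $h$ is then at least $2$, so $h\ge1$. Hence $\lambda_*(h)=\lambda(H)$.

The stabilizer state $\omega=\frac12(|1100\rangle-i|0110\rangle-|0011\rangle+i|1001\rangle)$ has eigenvalue $i$ under the cyclic shift. So the encoding $|0\rangle\mapsto\omega\otimes|0^4\rangle$, $|1\rangle\mapsto|0^4\rangle\otimes\omega$ intertwines the two actions of $\mathcal P$. Its $n$-th tensor power satisfies $h\mathcal E=\mathcal EH$.

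Finally, write $h=\sum_{l=1}^{M'}\beta_l\operatorname{Re}g_l$, where $\sum_l|\beta_l|\le17$ and $M'=\mathsf{poly}(n,M)$. List $\lfloor m|\beta_l|/34\rfloor$ copies of the pair $g_l,g_l^{-1}$ with sign $-\operatorname{sgn}\beta_l$. Fill the remaining places with pairs of identities of alternating sign. Then $\|17f-17-h\|\le34(M'+1)/m$ in every representation. ∎

### 3.2 From many permutations to a bounded number

**Lemma 3.2.** *Let $f$ be a paired average of length $m$, and let $\ell\le m$ be a sufficiently large integer. One can efficiently compute signs $s_i'$ and involutions $g_i'$ such that $\sum_{i=1}^k(1-s_i'g_i')$ $O(1/\ell)$-simulates $f$. The number $k=O(\ell^3)$ depends only on $\ell$.*

*Proof.* Let $G=S_N\times\langle z\rangle$, where $z$ swaps two new qubits. Use $\ell m$ sites, permuted by $S_{\ell m}$. Put $u_i=z^{(1-s_i)/2}g_i$ for $i\le m$ and $u_i=1$ for $i>m$. Define
$$D=\prod_ju_j^{(j)},\qquad \theta=(1\,2)(3\,4)\cdots(m-1\ \,m)\in S_{\ell m},\qquad \Lambda=\Delta_N+1-z.$$
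The pairing gives $\theta D\theta=D^{-1}$, so $D\theta$ is an involution. The simulator is
$$h=\ell^3A+B,\qquad A=\Delta_{\ell m}+1+Q,\qquad B=\ell\,(1-D\theta+\Lambda^{(1)}).$$
It has the required form with $k=\ell^3(k_0+1)+\ell(k_0+2)$. The kernel of $A$ consists of the site-symmetric vectors with $Q=-1$. Its other eigenvalues are at least $\delta$, and $\|B\|=O(\ell)$.

*Completeness.* Let $\zeta$ be the singlet on the two new qubits, and let $\mathcal E\phi=(\ell m)^{-1/2}\sum_j|j\rangle\otimes(\phi\otimes\zeta)$. Let $\Pi$ project onto $\ker A$. Computing in the one-particle space gives $A\mathcal E=0$ and
$$\Pi B\mathcal E=\mathcal E\big(f+(\Delta_N+2)/m\big).$$
Put $V=\mathcal E-\ell^{-3}A^+B\mathcal E$, where $A^+$ is the pseudoinverse. Then $V=\mathcal E+O(\ell^{-2})$, and
$$hV=\Pi B\mathcal E-\ell^{-3}BA^+B\mathcal E=Vf+O(1/\ell).$$

*Soundness.* Work in the regular representation of $G\wr S_{\ell m}$, and let $\mu=\lambda_*(f)$. By Lemma 2.6, it suffices to show $\langle\psi,B\psi\rangle\ge\mu-O(1/\ell)$ for unit $\psi\in\ker A$. On such vectors, $B$ has the same expectation as
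$$\overline B=\ell\,\mathbb E_\tau(1-\operatorname{Re}D_\tau)+\ell\,\mathbb E_j\Lambda^{(j)},\qquad D_\tau=\prod_ju_{\tau(j)}^{(j)},$$
where $\tau\in S_{\ell m}$ is uniform.

The operator $\overline B$ commutes with site permutations and with every $z^{(j)}$. Each joint eigenspace of the $z^{(j)}$ with $Q=-1$ has some $z^{(j)}=-1$. It therefore suffices to bound $\overline B$ on an arbitrary unit vector $\psi$ with $z^{(1)}\psi=-\psi$. Define $x_1,x_2,x_3\ge0$ by
$$x_1^2=\mathbb E\big[|D_\tau|_\psi^2\,\big|\,\tau(1)\le m\big],\quad x_2^2=\mathbb E\big[|D_\tau|_\psi^2\,\big|\,\tau(1)>m\big],\quad x_3^2=\mathbb E_{j\ne1}\max_{g\in G}|g^{(j)}|_\psi^2.$$
Since $\Pr[\tau(1)\le m]=1/\ell$ and $\Lambda\ge\delta(1-P_G)$, Fact 2.1 gives
$$2\langle\psi,\overline B\psi\rangle\ge x_1^2+(\ell-1)x_2^2+\tfrac{\delta\ell}4x_3^2.\tag{1}$$

Now draw $\tau$ conditioned on $\tau(1)\le m$. Draw $j$ uniformly among the sites with $\tau(j)>m$, and let $\tau'=\tau\circ(1\,j)$. Then $j$ is uniform among the sites other than $1$, and $\tau'$ is uniform subject to $\tau'(1)>m$. Passing from $D_\tau$ to $D_{\tau'}$ moves one factor from site $1$ to site $j$, so
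$$u_{\tau(1)}^{(1)}=D_\tau D_{\tau'}^{-1}u_{\tau(1)}^{(j)}.$$
Because $z^{(1)}\psi=-\psi$, the mean squared displacement of the left side is $2\langle\psi,f^{(1)}\psi\rangle\ge2\mu$. Minkowski's inequality, Cauchy–Schwarz and (1) give
$$2\mu\le(x_1+x_2+x_3)^2\le\Big(1+\frac1{\ell-1}+\frac4{\delta\ell}\Big)\,2\langle\psi,\overline B\psi\rangle.$$
As $0\le\mu\le2$, the bound follows. ∎

### 3.3 From a bounded number to three: the construction

**Lemma 3.3.** *Let $f=\sum_{i=1}^k(1-s_ig_i)$, with signs $s_i$ and involutions $g_i\in S_N$, and let $\rho\ge2$ be an integer. In time $\mathsf{poly}(N,k,\rho)$ one can compute distinct exchange interactions $E_1,E_2,E_3$ and numbers $J>0$ and $J_0$ such that $J(E_1+E_2+E_3)+J_0$ $O(k/\sqrt\rho)$-simulates $f$. The numbers $J,J_0$ depend only on $k,\rho$ and have magnitude $\mathsf{poly}(k,\rho)$.*

We first enlarge the list of terms so that each is a short product of commutators of the others.

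Let $K$ be the semidirect product of the even-weight vectors in $\mathbb F_2^6$ with the alternating group $A_6$. It acts on six pairs of points, by swapping within pairs and permuting the pairs. It is generated by involutions. It is perfect, because $A_6$ is perfect and the commutators $v+\pi v$ include all weight-two vectors. The all-ones vector $z$ is a central involution.

Put $G=K\times S_{3N}$. For $g\in S_N$, let $\widehat g$ act as $g$ on the first two of three copies of $[N]$, and extend this map linearly.

**Claim 3.4.** *One can compute involutions $u_1,\dots,u_{k'}\in G$, where $k\le k'=O(k)$ and $k'$ depends only on $k$, such that:*

- *each $u_l$ is a product of $O(1)$ commutators $[u_\nu,u_{\nu'}]$ with $\nu\ne\nu'$;*
- *in every representation with $z=-1$, we have $\sum_{i\le k'}(1-u_i)=\widehat f+k'-k$.*

*Proof.* The three copies of each transposition of $g_i$ occupy six points. Letting $A_6$ act on all these six-point sets simultaneously gives a homomorphism $\varphi_i:A_6\to S_{3N}$ with $\varphi_i((1\,2)(3\,4))=\widehat g_i$.

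Start the list with the $k$ elements $z^{(1-s_i)/2}\widehat g_i$. Append the pair $x,zx$ for every involution $x\in K$. Do the same for $x=\varphi_i(y)$, for every $i$ and every involution $y\in A_6$. When $z=-1$, each appended pair contributes exactly $2$. This proves the second property.

In a perfect group generated by involutions, the commutators of involutions generate a normal subgroup with abelian quotient, hence the whole group. Apply this to the fixed finite groups $K$ and $A_6$. Every list element is a product of an element of $K$ and an element of some $\varphi_i(A_6)$, which proves the first property. ∎

> **Construction.** Fix sufficiently large absolute constants $C_1$ and then $C_2$.
>
> 1. Repeat the list of Claim 3.4 in $\rho$ blocks, obtaining $u_1,\dots,u_q$ with $q=\rho k'$.
> 2. Take the least prime $p\equiv1\pmod4$ with $p\ge q^{C_2}$. Let $\Gamma=\mathrm{PSL}_2(\mathbb F_p)$, with identity $e$ and order $\gamma$. Let $a,b,c\in\Gamma$ be the maps $x\mapsto1/x$, $x\mapsto-x$ and $x\mapsto1-x$.
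> 3. Let $\Sigma=\langle a,c\rangle$ and $r=\lceil C_1\log q\rceil$. Let $B=\Sigma\,\{e,a,b,c\}^r\,\Sigma$.
> 4. Choose $W=\{w_1,\dots,w_q\}\subset\Gamma$ by Claim 3.5. Set $u(t)=u_i$ for $t\in\Sigma w_i$, and $u(t)=1$ for $t\notin\Sigma W$.
> 5. Take one site for each element of $\Gamma$, with $\Gamma$ acting by left multiplication. With $D=\prod_ju(j)^{(j)}$ and $Q=\prod_jz^{(j)}$, output
> $$E_1=aQ,\qquad E_2=bQ,\qquad E_3=cDQ.$$

Both $p$ and $|B|\le36\cdot4^r$ are polynomial in $q$. The maps $a,b,c$ lie in $\Gamma$ because $-1$ is a square modulo $p$. They are involutions with $(ac)^3=e$, so $|\Sigma|=6$. The function $u$ is constant on each coset $\Sigma t$, so $D$ commutes with $a$ and $c$. Thus $E_1,E_2,E_3$ are distinct permutations of order two.

**Claim 3.5** (proved in Appendix A). *In deterministic time $\mathsf{poly}(q)$ one can choose $W$ so that:*

- **(G1)** *The sets $Bw_i$ are pairwise disjoint.*
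- **(G2)** *For $\nu\ne\nu'$, we have $w_\nu^{-1}\Sigma W\cap w_{\nu'}^{-1}\Sigma W=\{e\}$.*
- **(G3)** *The elements $w_\nu w_l^{-1}xw_i$ are distinct for distinct tuples $(\nu,l,x,i)$ with $x\in B$, $\nu\ne l$ and $(x,i)\ne(e,l)$.*

### 3.4 Analysis

The relation $(ac)^3=e$ lets us recover $c$ and $D$ separately from their product. As a result, expansion survives the defects.

**Claim 3.6.** *In any representation of $\Gamma$, let $D$ be any unitary involution commuting with $a$ and $c$. Then $3+a+b+cD\ge\Omega(1)$, and every vector $\Psi$ satisfies*
$$\|\Psi-P_\Gamma\Psi\|^2+\|D\Psi-\Psi\|^2=O\big(\langle\Psi,(3-a-b-cD)\Psi\rangle\big).\tag{2}$$

*Proof.* Put $c'=cD$. Then $D=(ac')^3$ and $cb=c'(ac')^3b$. So $D$, $cb$ and $ab$ are words of even length at most $8$ in $a,b,c'$. The elements $cb$ and $ab$ are the generators in Theorem 2.5, and (2) follows from Fact 2.1(a).

Now let a unit vector $\Psi$ have energy $\eta$ for $3+a+b+c'$. Each of $-a,-b,-c'$ displaces it by $O(\sqrt\eta)$. The words above have even length, so the same holds for $cb$ and $ab$. By Theorem 2.5 and Fact 2.1(b), it also holds for $a$. But $|a|_\Psi+|{-a}|_\Psi\ge2$, so $\eta=\Omega(1)$. ∎

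**One defect.** Give $\ell^2(\Gamma)$ the counting measure and the left regular action, and let $\mathbf 1$ be the all-ones function. An indicator $1_X$ also denotes multiplication by it. Put
$$L_0=3-a-b-c,\qquad L_1=3-a-b-c\,(1-2\cdot1_\Sigma)=L_0+2c\,1_\Sigma.$$
By (2), both are at least $\Omega(1)$ on mean-zero functions. Let $\phi$ be the mean-zero function minimizing $\langle\mathbf 1+\phi,L_1(\mathbf 1+\phi)\rangle$, and let $\kappa$ be the minimum. Both can be found by solving a rational linear system.

**Claim 3.7.** *We have $\Omega(1)\le\kappa\le12$, $\|\phi\|=O(1)$, $\|1_{\Gamma\setminus B}\,\phi\|\le q^{-3}$, and*
$$L_0\phi+2c\,1_\Sigma(\mathbf 1+\phi)=(\kappa/\gamma)\mathbf 1.\tag{3}$$

*Proof.* At the minimum, $L_1(\mathbf 1+\phi)$ is a constant function. Pairing with $\mathbf 1+\phi$ identifies the constant and gives (3). Trying $\phi=0$ gives $\kappa\le12$. By (2), both $\|\phi\|$ and $\|1_\Sigma(\mathbf 1+\phi)\|$ are $O(\sqrt\kappa)$. Their sum is at least $\|1_\Sigma\mathbf 1\|=\sqrt6$, so $\kappa=\Omega(1)$.

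Let $T=1-L_0/6$, which has norm $1-\Omega(1)$ on mean-zero functions. By (3),
$$\phi=T^r\phi+\frac{r\kappa}{6\gamma}\mathbf 1-\frac13\sum_{j<r}T^jc\,1_\Sigma(\mathbf 1+\phi).$$
The last sum is supported in $B$. The other two terms have total norm at most $O(e^{-\Omega(r)})+2r/\sqrt\gamma\le q^{-3}$. ∎

**One particle and many defects.** Let $\mathcal K$ be a representation of $G$ with $z=-1$. View $\ell^2(\Gamma)\otimes\mathcal K$ as the space of $\mathcal K$-valued functions on $\Gamma$. Put $R_i=(1-u_i)/2$ and
$$\mathbf U=\sum_t|t\rangle\langle t|\otimes u(t),\qquad L_U=3-a-b-c\mathbf U=L_0+2\sum_ic\,1_{\Sigma w_i}\otimes R_i.$$
Let $\phi_i(t)=\phi(tw_i^{-1})$. Right translations commute with the action of $\Gamma$, so $\phi_i$ satisfies (3) with $\Sigma w_i$ in place of $\Sigma$.

**Claim 3.8.** *There are a linear map $V:\mathcal K\to\ell^2(\Gamma)\otimes\mathcal K$ and a Hermitian operator $F$ on $\mathcal K$ such that $V\psi$ has mean $\psi$ and*
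$$L_UV=\gamma^{-1}\mathbf 1\otimes F,\qquad F=\frac{\kappa\rho}2(\widehat f+k'-k)+O(1).\tag{4}$$
*Moreover, $V=V_1+O(1)$, where $V_1=\mathbf 1\otimes I+\sum_i(1_{Bw_i}\phi_i)\otimes R_i$.*

*Proof.* By (2), $L_U\ge\Omega(1)$ on mean-zero functions. Let $V\psi$ be the unique function of mean $\psi$ with least $L_U$-energy. It depends linearly on $\psi$, and $L_UV\psi$ is constant. This defines $F$, and $F=V^\dagger L_UV$ is Hermitian.

Compare $V$ with $V_2=\mathbf 1\otimes I+\sum_i\phi_i\otimes R_i$, which has the same mean. By (3),
$$L_UV_2=\frac\kappa\gamma\mathbf 1\otimes\sum_iR_i+Y,\qquad Y=2\sum_{i\ne l}(c\,1_{\Sigma w_i}\phi_l)\otimes R_iR_l.$$
By (G1) and Claim 3.7, $\|Y\|\le2/q$. The function $\chi=(V_2-V)\psi$ has mean zero, so $\langle\chi,L_U\chi\rangle=\langle\chi,Y\psi\rangle$. Hence $\|V_2-V\|=O(1/q)$. Also $\|V_2-V_1\|\le q^{-2}$, which proves the last assertion.

Since $V_2$ and $V$ have the same mean,
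$$F=V^\dagger L_UV_2=\kappa\sum_iR_i+V^\dagger Y.$$
The range of $Y$ is supported on the $6q$ points of $\Sigma W$, and $\|1_{\Sigma W}V\|=O(q)$. Therefore $V^\dagger Y=O(1)$. Claim 3.4 evaluates $\sum_iR_i$ and gives (4). ∎

**The other sites.** In $G\wr\Gamma$, write
$$D_t=t^{-1}Dt=\prod_ju(tj)^{(j)}=u(t)^{(e)}\sigma_t,$$
where $\sigma_t$ collects the factors at sites $j\ne e$. The next inequality is the central step of the soundness proof.

**Claim 3.9.** *Every vector $\psi$ in every representation of $G\wr\Gamma$ satisfies*
$$\sum_{t\in BW}|\sigma_t|_\psi^2\le O(1/\rho)\sum_{t\in\Gamma}|D_t|_\psi^2.$$

*Proof.* Let $t=x'w_i$ with $x'\in B$. Then $\sigma_t$ is the product of the commuting involutions $u_l^{(j)}$ over the sites $j=t^{-1}sw_l\ne e$, where $s\in\Sigma$ and $l\le q$. Here $j^{-1}=w_l^{-1}xw_i$, with $x=s^{-1}x'\in B$ and $(x,i)\ne(e,l)$. Call triples $(l,x,i)$ satisfying these two conditions *admissible*, and write $j(l,x,i)$ for the site. Each triple arises from at most six pairs $(s,x')$, so Fact 2.1(c) gives
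$$\sum_{t\in BW}|\sigma_t|_\psi^2\le6\sum_{(l,x,i)\text{ admissible}}\big|u_l^{(j(l,x,i))}\big|_\psi^2.\tag{5}$$

Fix a site $j$. The element $D_{w_\nu j^{-1}}$ is supported on the sites in $jw_\nu^{-1}\Sigma W$, and its factor at $j$ is $u_\nu$. By (G2), these sets for $\nu\ne\nu'$ meet only in $j$. Hence
$$[D_{w_\nu j^{-1}},D_{w_{\nu'}j^{-1}}]=[u_\nu,u_{\nu'}]^{(j)}.$$
By Claim 3.4, $u_l^{(j)}$ is a product of $O(1)$ such commutators, with all indices taken from any one prescribed block. So $|u_l^{(j)}|_\psi^2$ is at most a constant times the sum of $|D_{w_\nu j^{-1}}|_\psi^2$ over that block. Adding over the $\rho-1$ blocks that do not contain $l$ gives
$$(\rho-1)\,|u_l^{(j)}|_\psi^2\le O(1)\sum_{\nu\ne l}|D_{w_\nu j^{-1}}|_\psi^2.$$
Substitute this into (5). The subscripts that occur are the elements $w_\nu w_l^{-1}xw_i$ of (G3), so none occurs twice. ∎

*Proof of Lemma 3.3.* The simulator is
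$$h=\frac{2\gamma}{\kappa\rho}(E_1+E_2+E_3+3)-(k'-k).$$
Its coefficients depend only on $k$ and $\rho$.

*Completeness.* Let $\mathcal K$ be the $z=-1$ eigenspace of the qubits of one site. On the one-particle space $\ell^2(\Gamma)\otimes\mathcal K$, the operator $E_1+E_2+E_3+3$ equals $L_U$.

Let $\mathcal I\psi=\zeta\otimes|0^{10}\rangle\otimes\psi\otimes|0^{2N}\rangle$, where $\zeta$ is the singlet on the first pair moved by $K$. This is an isometry into $\mathcal K$, and $\widehat f\mathcal I=\mathcal If$. Put $\mathcal E=\gamma^{-1/2}\mathbf 1\otimes\mathcal I$ and $V'=\gamma^{-1/2}V\mathcal I$. By Claim 3.8,
$$V'=\mathcal E+O(q/\sqrt\gamma),\qquad\frac{2\gamma}{\kappa\rho}L_UV'=\mathcal E(f+k'-k)+O(1/\rho).$$
Since $\gamma\ge q^4$, it follows that $hV'=V'f+O(1/\rho)$.

*Soundness.* Let $\mu=\lambda_*(f)\in[0,2k]$, and take any irreducible representation $\mathcal H$ of $G\wr\Gamma$. If $Q=1$, Claim 3.6 gives $h\ge\Omega(\gamma/\rho)-k'\ge\mu$. So assume $Q=-1$, in which case $E_1+E_2+E_3+3=3-a-b-cD$.

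*Step 1: fix a particle at site $e$.* Map $\Phi\in\mathcal H$ to the function $t\mapsto t^{-1}\Phi$ in $\ell^2(\Gamma)\otimes\mathcal H$. This injection intertwines $3-a-b-cD$ with
$$L=3-a-b-c\mathbf D,\qquad\mathbf D=\sum_t|t\rangle\langle t|\otimes D_t,$$
where $\Gamma$ now acts on the first factor only. It therefore suffices to prove
$$\gamma\lambda(L)\ge\frac{\kappa\rho}2(\mu+k'-k)-O(q/\sqrt\rho).\tag{6}$$
The main term is at most $12q$, so we may assume $\gamma\lambda(L)\le12q$.

The operator $L$ commutes with every $z^{(j)}$. As $Q=-1$, it has a ground vector $\Psi$ with $z^{(j)}\Psi=-\Psi$ for some $j$. The substitution $\Psi(t)\mapsto j^{-1}\Psi(tj^{-1})$ commutes with $L$, so we may take $j=e$.

Thus $\Psi$ takes values in $\mathcal K=\{\Phi:z^{(e)}\Phi=-\Phi\}$. We let $G$ act on $\mathcal K$ through site $e$, and apply Claim 3.8 to this representation. We have $\mathbf D=\mathbf U\boldsymbol\sigma$, where $\boldsymbol\sigma=\sum_t|t\rangle\langle t|\otimes\sigma_t$ is an involution commuting with $\mathbf U$.

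*Step 2: preliminary bounds.* Normalize $\|\Psi\|^2=\gamma$, so that $\langle\Psi,L\Psi\rangle\le12q$. Let $\psi$ be the mean of $\Psi$. By (2), both $\|\Psi-\mathbf 1\otimes\psi\|^2$ and $\|(\mathbf D-1)\Psi\|^2$ are $O(q)$. Since $\mathbf U-1$ is supported on $6q$ points, $\|(\mathbf U-1)\Psi\|^2=O(q)$ as well. Consequently,
$$\|\psi\|^2=1-O(q/\gamma),\qquad\sum_t|D_t|_\psi^2=O(q),\qquad\|(\boldsymbol\sigma-1)\Psi\|=O(\sqrt q).\tag{7}$$

*Step 3: compare with one particle.* Factor $L=\nabla^\dagger\nabla$, where
$$\nabla\Psi=\tfrac1{\sqrt2}\big((1-a)\Psi,\ (1-b)\Psi,\ (\mathbf D-c)\Psi\big).$$
Define $\nabla_U$ in the same way with $\mathbf U$, so that $L_U=\nabla_U^\dagger\nabla_U$. By (4),
$$\langle\nabla_UV\psi,\nabla_U\Psi\rangle=\|\nabla_UV\psi\|^2=\langle\psi,F\psi\rangle.$$
Put $\Xi=(\mathbf U-c)V\psi$. Expand $\|\nabla\Psi-\nabla_UV\psi\|^2\ge0$ and use $(\boldsymbol\sigma-1)^2=-2(\boldsymbol\sigma-1)$. This gives
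$$\begin{aligned}\gamma\lambda(L)&\ge\langle\psi,F\psi\rangle+\operatorname{Re}\langle\Xi,\mathbf U(\boldsymbol\sigma-1)\Psi\rangle\\&\ge\langle\psi,F\psi\rangle-\tfrac12\|(\boldsymbol\sigma-1)\Xi\|\,\|(\boldsymbol\sigma-1)\Psi\|.\end{aligned}\tag{8}$$

*Step 4: bound the error.* By Claim 3.8, $\Xi$ is within $O(1)$ of $\Xi_1=(\mathbf U-c)V_1\psi$. Since $cB=B$ and $\Sigma\subseteq B$, the function $\Xi_1$ vanishes outside $BW$. For $t\in BW$, we have $\Xi_1(t)=A_t\psi$, where $A_t$ is a linear combination of group elements at site $e$. By (G1) and Claim 3.7, $\|A_t\|=O(1)$. The operator $A_t$ commutes with $\sigma_t$, so Claim 3.9 and (7) give
$$\|(\boldsymbol\sigma-1)\Xi_1\|^2\le O(1)\sum_{t\in BW}|\sigma_t|_\psi^2=O(q/\rho).$$
As $q\ge\rho$, the same bound holds for $\Xi$. By (7), the error term in (8) is then $O(q/\sqrt\rho)$.

Finally, (4) and (7) give $\langle\psi,F\psi\rangle\ge\frac{\kappa\rho}2(\mu+k'-k)-O(1)$. This proves (6). Since $q=O(k\rho)$ and $\kappa=\Omega(1)$, we obtain $h\ge\mu-O(k/\sqrt\rho)$. ∎

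*Proof of Theorem 1.1.* Let $\varepsilon'$ be a small constant multiple of $\varepsilon$. Apply Lemma 3.1 with error $\varepsilon'$ and $m\ge\ell:=\lceil1/\varepsilon'\rceil$. Then apply Lemma 3.2, and then Lemma 3.3 with $\rho=k^2\ell^2$. If $h$ is the final simulator, $H'=17h-17$ $O(\varepsilon')$-simulates $H$. Soundness and Fact 2.3 give the stated bounds.

The parameters $\ell,k,\rho$ depend only on $\varepsilon$ and are polynomial in $1/\varepsilon$, so the same is true of $J$ and $J_0$. The first encoding maps basis states to stabilizer states. Each of the other two appends a singlet and zeros, then takes a uniform superposition over polynomially many positions. ∎

## 4 Applications

Cliffords and stabilizer states are specified by circuits, and coefficients lie in $\mathbb Q(e^{i\pi/4})$.

### 4.1 Hamiltonians with two Clifford terms

*Proof of Theorem 1.2, part 1.* Let $H=\alpha_1C_1+\alpha_2C_2$ be Hermitian, and let $U=C_1^\dagger C_2$. Then
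$$H^2=H^\dagger H=|\alpha_1|^2+|\alpha_2|^2+\overline{\alpha_1}\alpha_2U+\alpha_1\overline{\alpha_2}U^{-1}.$$
So a degree-$d$ polynomial in $H$ is an efficiently computable combination of the $O(d)$ Cliffords $U^j$, $C_1U^j$ and $C_2U^j$ with $|j|\le d$. Matrix elements of Cliffords between stabilizer states can be computed exactly in polynomial time, including their phases [BBC+19]. Using EPR pairs, so can their traces.

Let $\xi\ge|\alpha_1|+|\alpha_2|$ be an integer. As in [ABNO22], we use
$$\xi-\lambda(H)\le\big(\operatorname{Tr}(\xi-H)^d\big)^{1/d}\le2^{n/d}\big(\xi-\lambda(H)\big).$$
Taking $d=O(n\xi/\varepsilon)$ determines $\lambda(H)$ to error $\varepsilon$. For amplitudes, truncate the Taylor series of $e^{-iHt}$ at degree $O(\xi|t|+\log(1/\varepsilon))$. ∎

### 4.2 Hamiltonians with three Clifford terms

*Proof of Theorem 1.2, part 2.* A Hadamard test on a random $E_i$ puts the problem in QMA. The 2-local Hamiltonian problem is QMA-hard [KKR06]. Dividing an instance by its Pauli $\ell_1$-norm leaves an inverse-polynomial promise gap, which Theorem 1.1 transfers to $E_1+E_2+E_3$.

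For constant precision, consider systems of equations $x_i+x_j+x_l=v$ over $\mathbb F_2$. It is NP-hard to distinguish systems in which a $0.95$ fraction can be satisfied from those in which at most a $0.55$ fraction can [Hås01]. Let $H$ be the average of the terms $-(-1)^vZ_iZ_jZ_l$. Then $\lambda(H)\le-0.9$ in the first case and $\lambda(H)\ge-0.1$ in the second. Theorem 1.1 with $\varepsilon=0.1$ gives the absolute thresholds
$$\lambda_1=(-0.8-J_0)/J,\qquad\lambda_2=(-0.2-J_0)/J.\qquad∎$$

An average of $O(1)$-local terms of norm at most one has Pauli $\ell_1$-norm $O(1)$. So the same argument gives QMA-hardness at constant precision under the quantum PCP conjecture.

*Proof of Theorem 1.2, part 3.* Simulation of linear combinations of unitaries [BCC+15], followed by a Hadamard test, gives the quantum algorithm.

For hardness, start from the BQP-hard task of estimating $\langle0^n|U_T\cdots U_1|0^n\rangle$ to small constant error, for two-qubit gates $U_j$. Use Feynman's one-hot clock with the couplings of Peres [Per85]:
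$$H_F=\tfrac12\sum_{j=1}^T\sqrt{j(T+1-j)}\,\big(|01\rangle\langle10|_{j-1,j}\otimes U_j+\text{h.c.}\big).$$
The unitary $e^{-i\pi H_F}$ moves the clock from $0$ to $T$ and applies the circuit, up to a known phase. The Hamiltonian is 4-local and has polynomial Pauli $\ell_1$-norm.

Normalize $H_F$, round its coefficients, and apply Theorem 1.1 with sufficiently small inverse-polynomial $\varepsilon$. By part 2 of that theorem, the desired amplitude is close to an explicit combination of polynomially many stabilizer amplitudes of $e^{-it(E_1+E_2+E_3)}$. The coefficients have modulus at most one, and $t$ is polynomially bounded. Estimating each amplitude to inverse-polynomial error completes the reduction. ∎

### 4.3 Cubic Cayley graphs

*Proof of Corollary 1.3.* The adjacency operator is $E_1+E_2+E_3$ in the regular representation of $\langle E_1,E_2,E_3\rangle$, so its least eigenvalue is $\lambda_*(E_1+E_2+E_3)$. By part 1 of Theorem 1.1, both ground energy reductions above apply to this quantity.

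The same eigenvalue is attained in $\ell^2(S_N)$. A QMA verifier checks that its witness register encodes a permutation, then runs a Hadamard test on left multiplication by a random $E_i$. ∎

## Appendix A: Choosing the defect positions

*Proof of Claim 3.5.* Work in the free product of $\Gamma$ with the free group on $y_1,\dots,y_q$. Consider the at most $3q^3|B|$ words
$$xy_i,\qquad y_l^{-1}xy_i,\qquad y_\nu y_l^{-1}xy_i\qquad(x\in B).$$
By uniqueness of normal forms, (G1)–(G3) hold with $y_i$ in place of $w_i$. It therefore suffices to find a substitution $y_i\mapsto w_i$ that keeps distinct words distinct. This amounts to at most $9q^6|B|^2$ conditions $\omega(w)\ne e$, where $\omega$ is a nontrivial word with at most six letters $y_i^{\pm1}$.

We show that each condition fails with probability $O(1/p)$ for independent uniform $w_i$. The argument is the standard one for mixed identities in linear groups (cf. [Tom85]). If $\omega\in\Gamma$, the condition never fails. Otherwise write
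$$\omega=x_0y_{i_1}^{d_1}x_1\cdots y_{i_s}^{d_s}x_s,$$
where $s\ge1$, $0<|d_j|\le6<p$, and $x_j\ne e$ whenever $i_j=i_{j+1}$.

Lift the constants to $\mathrm{SL}_2$. Over $\overline{\mathbb F}_p$, substitute $y_i=I+\tau N_i$, where $N_i\xi=\det(v_i,\xi)\,v_i$ for a nonzero vector $v_i$. Since $N_i^2=0$, we have $y_i^d=I+d\tau N_i$. The coefficient of $\tau^s$ in $\omega$ is a rank-one matrix times
$$\prod_jd_j\cdot\prod_{j<s}\det(v_{i_j},x_jv_{i_{j+1}}).$$
Each determinant is a nonzero polynomial in the $v_i$, because $x_j$ is non-scalar whenever the two indices agree. So $\omega$ is a nonconstant function of the matrices $y_i$.

For each sign, some entry of $\omega\pm I$ is therefore a nonzero function of degree at most six on a product of at most six copies of $\mathrm{SL}_2$. Matrices with nonzero top-left entry form a Zariski-dense subset of $\mathrm{SL}_2$, parametrized by three entries. They include all but an $O(1/p)$ fraction of $\mathrm{SL}_2(\mathbb F_p)$. Clearing denominators and applying the Schwartz–Zippel lemma gives $\Pr[\omega(w)=e]=O(1/p)$.

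For large $C_2$, the expected number of failed conditions is thus less than one. Each condition involves at most six of the $w_i$, so its conditional failure probabilities can be computed by enumerating at most $\gamma^6$ assignments. The method of conditional expectations finds $W$ in time $\mathsf{poly}(q)$. ∎
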